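# A Short Proof that Norm Minimization Recovers Read-once DNFs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many different neural networks compute the same Boolean function, and it is natural to ask which of them have the smallest weights. For convex ReLU networks and read-once DNFs, Bronstein, Brutzkus and Globerson showed that every minimum norm network consists of neurons aligned with the terms of the DNF. Here we give a short, self-contained proof of their theorem under the same assumptions. We evaluate each neuron at three kinds of points in the convex hull of the negative inputs, and then compute one inner product. The same computation shows that networks of nearly minimal norm are close to aligned ones. We also give a short proof of their companion result that gradient flow avoids memorization.

## 1 INTRODUCTION

An overparameterized network can fit its training set in many ways, so what it learns depends on the inductive bias of the training algorithm. For homogeneous networks, this bias is tied to minimizing the norm of the weights under margin constraints [Lyu and Li, 2020, Ji and Telgarsky, 2020]. That problem is non-convex, and its solutions can rarely be written down.

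Bronstein et al. [2022] found a setting in which they can. Consider a one-hidden-layer ReLU network with output weights $1$ and output bias $-1$ that fits a read-once DNF on the whole Boolean cube. Their main result (their Theorem 6.1) states that if the network has minimum norm, then its neurons spell out the terms of the DNF. Their proof has seven lemmas. It finds the largest admissible bias for an arbitrary weight vector, and then narrows down the optimum through six separate modifications of the network. Each modification must be shown to preserve the constraints and reduce the norm.

Here we show that a single comparison suffices. From any feasible network $\boldsymbol\theta$ we read off a feasible, term-aligned network $\hat{\boldsymbol\theta}$ that satisfies
$$\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2\le\|\boldsymbol\theta\|^2-\|\hat{\boldsymbol\theta}\|^2 .$$
If $\boldsymbol\theta$ is optimal, the right-hand side is at most zero, and so $\boldsymbol\theta=\hat{\boldsymbol\theta}$. We need no formula for the largest bias, and no separate arguments for the signs, supports or scales of the weights. The complete proof is in Section 4 and uses no external result. Section 5, which is independent of it, treats memorization.

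## 2 RELATED WORK

Theorems 4.1 and 5.1 below are due to Bronstein et al. [2022], whose proofs are the only earlier ones we know of. Our references to their numbered statements follow the submitted version and its supplement. For the main theorem we borrow two things from them: the restatement of the constraints in Eq. (3), and the use of the smallest positive input of each term. Our argument also bypasses a slip in their Lemma C.7, where $\sum_i\lambda_i^2>1$ is inferred from $\sum_i\lambda_i>1$. That step can alternatively be repaired by rescaling.

Averaging inputs to limit what one halfspace can do is a classical idea in threshold logic, known as asummability [Elgot, 1961, Chow, 1961]. It is used to show that a linear inequality cuts off at most one point of a given family, as in a theorem of Zuev and Trishin [see Jukna, n.d.] and in the hiding sets of Kaibel and Weltge [2015]. Part 3 of our Lemma 4.1 is an instance of that argument. We observe that the same averaging also gives the sharp bound on the bias of a neuron.

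Morwani et al. [2024] characterize maximum margin networks with polynomial activations on algebraic tasks, using dual certificates that reduce the problem to single neurons. We also argue one neuron at a time, but our comparison network depends on the given solution. Our last step is the standard inequality for the point of a halfspace nearest to the origin.

## 3 PROBLEM FORMULATION

**Read-once DNFs:** Write $[n]=\{1,\dots,n\}$ and $\mathcal X=\{\pm1\}^D$. A read-once DNF is given by pairwise disjoint sets $A_1,\dots,A_K\subseteq[D]$, called *terms*, of sizes $k_n=|A_n|\ge2$. Some variables may belong to no term. An input $\boldsymbol x\in\mathcal X$ *satisfies* term $n$ if $x_j=1$ for all $j\in A_n$. It is *positive*, with label $f^*(\boldsymbol x)=1$, if it satisfies some term. Otherwise it has an entry $-1$ in every term and is *negative*, with label $f^*(\boldsymbol x)=-1$. Negated literals reduce to this case by changing the signs of the corresponding inputs and weights. We write $\boldsymbol 1_B\in\{0,1\}^D$ for the indicator vector of $B\subseteq[D]$, and $\boldsymbol e_j=\boldsymbol 1_{\{j\}}$.

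**Neural Architecture:** With $\sigma(z)=\max\{0,z\}$, the convex network with $r$ neurons is
$$N(\boldsymbol x;\boldsymbol\theta)=\sum_{i\in[r]}\sigma(h_i(\boldsymbol x))+c,\qquad h_i(\boldsymbol x)=\boldsymbol w_i\cdot\boldsymbol x+b_i .\tag{1}$$
The vector $\boldsymbol\theta$ lists all trainable parameters. We regard each $h_i$ as an affine function on all of $\mathbb R^D$.

**Norm Minimization:** Given training inputs $\mathbb S\subseteq\mathcal X$, the minimum norm problem is
$$\min\ \|\boldsymbol\theta\|^2\quad\text{s.t.}\quad f^*(\boldsymbol x)N(\boldsymbol x;\boldsymbol\theta)\ge1\ \text{ for all }\boldsymbol x\in\mathbb S,\tag{2}$$
where the norm is Euclidean. Its feasible points are called *perfect*.

## 4 NORM MINIMIZATION RECOVERS THE DNF

Throughout this section we make the two assumptions of Bronstein et al. [2022].

**Assumption 4.1.** *The output bias is $c=-1$, so that $\boldsymbol\theta=(\boldsymbol w_i,b_i)_{i\in[r]}$.*

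**Assumption 4.2.** *Every input is a training input: $\mathbb S=\mathcal X$.*

Whether the constant $c^2$ is counted in the objective makes no difference. Since $\sigma\ge0$, a solution is perfect exactly when
$$h_i(\boldsymbol x)\le0\ \text{ for all } i \text{ and all negative }\boldsymbol x,\qquad \sum_{i\in[r]}\sigma(h_i(\boldsymbol x))\ge2\ \text{ for all positive }\boldsymbol x.\tag{3}$$

Let $\boldsymbol v_n=(\boldsymbol 1_{A_n},\,2-k_n)\in\mathbb R^{D+1}$. A neuron with parameters $\boldsymbol v_n$ outputs $2$ on inputs that satisfy term $n$, and $0$ on all other inputs.

**Definition 4.1.** *$\boldsymbol\theta$ is a DNF-recovery solution if there are pairwise disjoint nonempty sets $I_1,\dots,I_K\subseteq[r]$ such that $(\boldsymbol w_i,b_i)=\boldsymbol v_n/|I_n|$ for $i\in I_n$, and all remaining neurons are zero.*

This is Definition 6.2 of Bronstein et al. [2022]. There the neurons of term $n$ are $\lambda_i\boldsymbol v_n$ with equal coefficients that sum to one, which means $\lambda_i=1/|I_n|$. On an input that satisfies exactly $s$ terms, such a network outputs $2s-1$. Hence every DNF-recovery solution is perfect.

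We can now state the main result.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, every global minimizer of Eq. (2) is a DNF-recovery solution.*

Let $\boldsymbol x^{(n)}$ be the positive input that equals $1$ on $A_n$ and $-1$ elsewhere. The following lemma describes a neuron that is active on this input.

**Lemma 4.1.** *Let $h(\boldsymbol x)=\boldsymbol w\cdot\boldsymbol x+b$ be nonpositive on all negative inputs, and suppose that $h(\boldsymbol x^{(n)})=2\lambda>0$. Then:*

1. *$w_j\ge\lambda$ for all $j\in A_n$.*
2. *$-b\ge(k_n-2)\lambda$.*
3. *$h(\boldsymbol x^{(m)})<0$ for all $m\ne n$.*

*Proof.* We first note that $h(\boldsymbol p)\le0$ whenever $\boldsymbol p\in\{-1,0,1\}^D$ has, in each term, an entry $-1$ or at least two zeros. To see this, fill the zeros of $\boldsymbol p$ with signs, using both signs in each term that has at least two zeros. This is possible because the terms are disjoint. This filling and the opposite filling are both negative inputs, and $\boldsymbol p$ is their midpoint. As $h$ is affine, $h(\boldsymbol p)\le0$.

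Each part now follows from one choice of $\boldsymbol p$.

1. The point $\boldsymbol p=\boldsymbol x^{(n)}-2\boldsymbol e_j$ has a $-1$ in every term. Thus $0\ge h(\boldsymbol p)=2\lambda-2w_j$.
2. Take $B\subseteq A_n$ of size $k_n-2$. The point $\boldsymbol p=\boldsymbol 1_B$ has at least two zeros in every term. Thus $0\ge h(\boldsymbol p)=b+\sum_{j\in B}w_j\ge b+(k_n-2)\lambda$, by Part 1.
3. The point $\boldsymbol p=\frac12(\boldsymbol x^{(n)}+\boldsymbol x^{(m)})$ is $0$ on $A_n\cup A_m$ and $-1$ elsewhere. Thus $0\ge h(\boldsymbol p)=\lambda+\frac12h(\boldsymbol x^{(m)})$. □

*Proof of Theorem 4.1.* Let $\boldsymbol\theta$ be any perfect solution, and put $I_n=\{i\in[r]: h_i(\boldsymbol x^{(n)})>0\}$. By Eq. (3), the lemma applies to $h_i$ for each $i\in I_n$, and Part 3 shows that the sets $I_n$ are pairwise disjoint. For $i\in I_n$ write $h_i(\boldsymbol x^{(n)})=2\lambda_i$. The constraint at $\boldsymbol x^{(n)}$ reads $\sum_{i\in I_n}\lambda_i\ge1$, so $I_n$ is nonempty. Let $\hat{\boldsymbol\theta}$ be the DNF-recovery solution defined by $I_1,\dots,I_K$.

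By Parts 1 and 2, and since $k_n\ge2$, each $i\in I_n$ satisfies
$$(\boldsymbol w_i,b_i)\cdot\boldsymbol v_n=\sum_{j\in A_n}w_{ij}+(k_n-2)(-b_i)\ \ge\ \lambda_i\big(k_n+(k_n-2)^2\big)=\lambda_i\|\boldsymbol v_n\|^2 .$$
Dividing by $|I_n|$ and summing over $i$ and $n$ gives
$$\boldsymbol\theta\cdot\hat{\boldsymbol\theta}\ \ge\ \sum_{n\in[K]}\frac{\|\boldsymbol v_n\|^2}{|I_n|}\sum_{i\in I_n}\lambda_i\ \ge\ \sum_{n\in[K]}\frac{\|\boldsymbol v_n\|^2}{|I_n|}=\|\hat{\boldsymbol\theta}\|^2 .$$
Therefore
$$\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2=\|\boldsymbol\theta\|^2-2\,\boldsymbol\theta\cdot\hat{\boldsymbol\theta}+\|\hat{\boldsymbol\theta}\|^2\ \le\ \|\boldsymbol\theta\|^2-\|\hat{\boldsymbol\theta}\|^2 .\tag{4}$$
If $\boldsymbol\theta$ is a global minimizer, the right-hand side is at most zero because $\hat{\boldsymbol\theta}$ is perfect. Hence $\boldsymbol\theta=\hat{\boldsymbol\theta}$. □

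Optimality was used only in the last step, so the proof also covers approximate minimizers.

**Corollary 4.1.** *Under Assumptions 4.1 and 4.2, Eq. (2) is feasible if and only if $r\ge K$. Its optimal value is then*
$$\mathrm{OPT}=\min\Big\{\sum_{n\in[K]}\frac{k_n+(k_n-2)^2}{r_n}\ :\ r_n\in\mathbb Z_{\ge1},\ \sum_{n\in[K]}r_n\le r\Big\}.$$
*Every perfect $\boldsymbol\theta$ with $\|\boldsymbol\theta\|^2\le\mathrm{OPT}+\varepsilon$ lies within distance $\sqrt\varepsilon$ of a DNF-recovery solution.*

*Proof.* DNF-recovery solutions exist exactly when $r\ge K$. They are perfect, and the displayed minimum is their least squared norm. Conversely, every perfect $\boldsymbol\theta$ yields a DNF-recovery solution $\hat{\boldsymbol\theta}$, and Eq. (4) gives $0\le\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2\le\|\boldsymbol\theta\|^2-\mathrm{OPT}$. □

## 5 GRADIENT FLOW AVOIDS MEMORIZATION

We next turn to Theorem 5.1 of Bronstein et al. [2022]. Assumptions 4.1 and 4.2 are now dropped: $c$ is trainable, and $\mathbb S$ is any sample of $M$ inputs, possibly with repetitions. Gradient flow is a locally absolutely continuous curve with $\frac{d}{dt}\boldsymbol\theta^{(t)}\in-\partial^\circ L(\boldsymbol\theta^{(t)})$ for almost every $t$. Here $\partial^\circ$ is the Clarke subdifferential and
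$$L(\boldsymbol\theta)=\frac1M\sum_{\boldsymbol x\in\mathbb S}\ln\big(1+e^{-f^*(\boldsymbol x)N(\boldsymbol x;\boldsymbol\theta)}\big).$$

**Definition 5.1.** *Neuron $i$ memorizes $\hat{\boldsymbol x}\in\mathbb S$ if $\hat{\boldsymbol x}$ is the only point of $\mathcal X$ at which $h_i$ is positive.*

**Assumption 5.1.** *At some time $t_0$ we have $L(\boldsymbol\theta^{(t_0)})<(\ln2)/M$.*

**Theorem 5.1.** *Let $K\ge2$. Then no KKT point of Eq. (2) has a memorizing neuron. Under Assumption 5.1, the same holds for every limit point of $\boldsymbol\theta^{(t)}/\|\boldsymbol\theta^{(t)}\|$ as $t\to\infty$. In particular, gradient flow does not converge in direction to a solution with a memorizing neuron.*

As in the original proof, we pass from gradient flow to KKT points through Lyu and Li [2020], and compare the stationarity equations of a weight and a bias. The shortcut is to determine the label of the memorized input first, after which only one of its neighbors needs to be examined. No convention on the ReLU subgradient at zero is required. The proof is in Appendix A.

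## 6 CONCLUSIONS

DNF recovery by norm minimization follows from the fact that an affine function that is nonpositive on the negative inputs is also nonpositive at their midpoints. This assigns each neuron to at most one term and bounds its inner product with that term. Expanding one square then identifies the optimum and shows that it is stable.

Our proof of recovery has the scope of the original: it concerns read-once DNFs, the full cube and a fixed output bias. It does not show that gradient flow reaches a global minimizer. By Corollary 4.1, however, any method that reaches a perfect solution of nearly minimal norm achieves approximate recovery.

## REFERENCES

Ido Bronstein, Alon Brutzkus, and Amir Globerson. On the inductive bias of neural networks for learning read-once DNFs. In *Conference on Uncertainty in Artificial Intelligence*, PMLR 180, pages 255–265, 2022.

C. K. Chow. Boolean functions realizable with single threshold devices. *Proceedings of the IRE*, 49:370–371, 1961.

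Calvin C. Elgot. Truth functions realizable by single threshold organs. In *Switching Circuit Theory and Logical Design*, pages 225–245, 1961.

Ziwei Ji and Matus Telgarsky. Directional convergence and alignment in deep learning. In *Advances in Neural Information Processing Systems*, 2020.

Stasys Jukna. How many linear inequalities do we need to represent monotone boolean functions? Online note, n.d. URL `https://web.vu.lt/mif/s.jukna/boolean/comment16.html`.

Volker Kaibel and Stefan Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015. arXiv:1311.3255.

Kaifeng Lyu and Jian Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020. arXiv:1906.05890.

Depen Morwani, Benjamin L. Edelman, Costin-Andrei Oncescu, Rosie Zhao, and Sham Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. *ICLR*, 2024. arXiv:2311.07568.

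## A PROOF OF THEOREM 5.1

**KKT conditions:** A perfect $\boldsymbol\theta$ is a KKT point of Eq. (2) if $\boldsymbol\theta=\sum_{\boldsymbol x\in\mathbb S}\mu_{\boldsymbol x}f^*(\boldsymbol x)\boldsymbol g_{\boldsymbol x}$ for some $\boldsymbol g_{\boldsymbol x}\in\partial^\circ_{\boldsymbol\theta}N(\boldsymbol x;\boldsymbol\theta)$ and some multipliers $\mu_{\boldsymbol x}\ge0$ that vanish on slack constraints.

We use the following result of Lyu and Li [2020, Theorem 4.4 and its logistic loss version in their Appendix A]. Suppose that a model is locally Lipschitz and positively homogeneous of positive order in its parameters, and admits a chain rule. Then, under Assumption 5.1, every limit point of $\boldsymbol\theta^{(t)}/\|\boldsymbol\theta^{(t)}\|$ has a positive multiple that is a KKT point of Eq. (2).

The network in Eq. (1) is continuous, piecewise linear and $1$-homogeneous in $\boldsymbol\theta$, so it meets these conditions. Positive scaling preserves memorization. It therefore suffices to prove the claim about KKT points.

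**KKT points do not memorize:** Suppose that a neuron $h(\boldsymbol x)=\boldsymbol w\cdot\boldsymbol x+b$ of a KKT point memorizes $\hat{\boldsymbol x}$. The block of $\boldsymbol g_{\boldsymbol x}$ that belongs to this neuron is a nonnegative multiple of $(\boldsymbol x,1)$, and it is zero if $h(\boldsymbol x)<0$. Hence
$$(\boldsymbol w,b)=\sum_{\boldsymbol x\in\mathcal X}\alpha_{\boldsymbol x}f^*(\boldsymbol x)\,(\boldsymbol x,1),\qquad \alpha_{\boldsymbol x}\ge0,\qquad \alpha_{\boldsymbol x}=0\ \text{ if } h(\boldsymbol x)<0 .\tag{5}$$

Put $a_j=w_j\hat x_j$. Flipping coordinate $j$ of $\hat{\boldsymbol x}$ lowers $h$ by $2a_j$, so memorization gives $2a_j\ge h(\hat{\boldsymbol x})>0$ for all $j$. Flipping two or more coordinates therefore makes $h$ strictly negative. Thus only $\hat{\boldsymbol x}$ and its Hamming neighbors contribute to Eq. (5).

Take the inner product of Eq. (5) with $(\boldsymbol w,b)$. Since $\alpha_{\boldsymbol x}h(\boldsymbol x)=0$ for $\boldsymbol x\ne\hat{\boldsymbol x}$, we get
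$$0<\|(\boldsymbol w,b)\|^2=\alpha_{\hat{\boldsymbol x}}f^*(\hat{\boldsymbol x})h(\hat{\boldsymbol x}).$$
So $\hat{\boldsymbol x}$ is positive and satisfies some term. As $K\ge2$, there is a coordinate $j$ outside that term, and flipping it gives another positive input $\boldsymbol x'$. Among $\hat{\boldsymbol x}$ and its neighbors, only $\boldsymbol x'$ differs from $\hat{\boldsymbol x}$ at $j$. Eq. (5) then gives
$$b-a_j=\sum_{\boldsymbol x\in\mathcal X}\alpha_{\boldsymbol x}f^*(\boldsymbol x)(1-x_j\hat x_j)=2\alpha_{\boldsymbol x'}\ge0 .$$
It follows that $h(\boldsymbol x')=(b-a_j)+\sum_{l\ne j}a_l>0$, which contradicts memorization. □
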